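# Safe Reinforcement Learning without Failures or Resets: Learning Nonlinear Dynamics Almost as Fast as Verifying Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for safe reinforcement learning (RL) with nonlinear dynamics and general policies typically bound an expected cost, rely on resets, and compare against a prescribed set of "reachable" policies. We study an agent that has a single life and must satisfy state constraints at every step. For dynamics in an RKHS with information gain $\gamma$, we determine the sample complexity of this problem on every instance, up to a factor $\tilde O(\gamma^2)$ at fixed accuracy and state dimension.

Suppose that some safe learner attains value $V$ after $N$ episodes. It may use resets and may be designed for the true system. Then one fixed algorithm attains $V-\varepsilon$ in all but $\tilde O(\gamma^2(N/\varepsilon+1/\varepsilon^2))$ episodes, without resets. Its failure rate is essentially that of the learner plus that of a prior safe policy. The product $\gamma^2N$ cannot be improved.

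For smooth dynamics and small enough noise, we also show that policies with failure probability $p$ are learned in $\mathrm{polylog}(1/p)$ episodes by planning in a single model. With larger noise, $\Omega(1/p)$ episodes can be necessary, even when the optimum is connected to the prior policy through safe policies.

## 1 Introduction

A robot that learns during deployment should never crash and should not need to be carried back to its starting point. Vignola et al. (2026) prove safety and near-optimality for Gaussian process (GP) dynamics and general policies. Their guarantee concerns expected costs in an episodic problem, and they leave two extensions open: state-wise safety with high probability, and learning without resets.

The first extension is not a matter of choosing the right cost. If the cost is a failure indicator with budget $p$, their theorem requires accuracy $\varepsilon<p$. Its bound on the number of episodes is then at least of order $p^{-2}$, and a risk of $p$ per episode says nothing about so long a run.

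There is also a more basic gap. Safe exploration algorithms are compared with sets of reachable policies, and these sets reflect how the algorithms work. A different learner might do much better. It could gamble with small probability, spend its whole risk budget on one experiment, or run a test tailored to the system at hand. We therefore ask: *what can be learned about a given system without a failure, by any method, and how fast?*

We answer this with *Failure-Free Reinforcement Learning* (FFRL), which plans one episode at a time. The main step shows that any safe learning procedure, however long, can be compressed into a policy for a single episode. This policy is safe for every plausible model, and it is either informative or nearly as good as the procedure's final result.

**Our contribution.**

- We prove that FFRL satisfies state-wise constraints along a single trajectory with high probability (Theorem 1). On every system it matches every safe learner, with an overhead of $\tilde O(\gamma^2)$ in the number of episodes (Theorem 2). This overhead is optimal (Theorem 5a).
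- We characterize the safely learnable value by a formula that involves one episode and no learning algorithm (Theorem 3).
- We give explicit conditions under which $\mathrm{polylog}(1/p)$ episodes and one planning model suffice (Theorem 4). We show that connectedness of the safe policies alone does not suffice (Theorem 5b).
- We extend Theorems 1 and 2, with polynomial overhead, to bounded noise, hard constraints and an infinite lifetime (Theorem 6).

Our results are statistical. Like Vignola et al. (2026), we assume that each episode's planning problem can be solved.

## 2 Related Work

**Safety in CMDPs.** Bura et al. (2022) keep the expected cost below a budget in every episode of a tabular problem. As et al. (2025), Wendl et al. (2026) and Vignola et al. (2026) do so for GP dynamics, with resets. The last work needs order $\gamma^3/\varepsilon^2$ episodes and exponentially many sampled models, and it competes with a connected component of the safe policies. We borrow its use of exploration as a constraint, which also appears in Prajapat et al. (2025) and is akin to the explore-or-exploit rule of Kearns and Singh (2002).

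**State-wise safety.** Berkenkamp et al. (2017), Koller et al. (2018) and Lew et al. (2022) enforce state constraints through Lyapunov functions or reachable sets. Chance constraints are studied for linear systems by Hutchinson et al. (2026) and for controlled diffusions by Brogat-Motte et al. (2025). Closest to our setting, Prajapat et al. (2025) obtain safety and near-optimality without resets. They assume bounded noise, Lipschitz policies and a controllable safe set. Their benchmark is a connected set of policies whose safety margin is at least proportional to the noise bound.

**Limits of safe exploration.** Reachability benchmarks go back to Sui et al. (2015) and Turchetta et al. (2016). For noiseless linear systems and one-step experiments, Ahmadi et al. (2023) either identify the system safely or certify that this is impossible. For deterministic systems, Yang et al. (2026) describe pessimistic exploration as converging to an equilibrium between the model and the feasible zone. Our stalemates are a statistical analogue of that equilibrium. Saligrama (2026) asks the related question of when a safe controller can gather information before it commits. Theorem 3 is in the spirit of the decision-estimation coefficient (Foster et al., 2021), but holds for each instance. We know of no earlier finite-time comparison with all safe learners for nonlinear stochastic dynamics.

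## 3 Problem Setting

### 3.1 Tasks and Failures

Let $\mathcal Z=\mathbb R^{d_x}\times\mathcal A$ with $\mathcal A\subseteq\mathbb R^{d_a}$, and write $z_t=(x_t,a_t)$. The system follows
$$x_{t+1}=f^\star(z_t)+w_t,$$
where $f^\star$ is unknown. Time is divided into episodes of $T$ steps, each with a trajectory $\tau=(z_0,\dots,z_{T-1},x_T)$.

A *task* $\chi=(x_0,\mathcal G,R)$ consists of an initial state, a set $\mathcal G$ of successful trajectories, and a return $R(\tau)\in[0,1]$. An episode *fails* if $\tau\notin\mathcal G$. **The first failed episode ends the interaction.**

Policies belong to a class $\Pi$ that is closed under drawing a policy at random before the episode. One example is the class of all randomized history-dependent policies. We write $\mathbb P_{\pi,f}$ for the law of $\tau$ under policy $\pi$ and dynamics $f$, and set
$$J_r(\pi,f)=\mathbb E_{\pi,f}[R(\tau)],\qquad J_c(\pi,f)=\mathbb P_{\pi,f}(\tau\notin\mathcal G).$$
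Tasks, policies and selection rules are assumed measurable.

The task $\chi_n$ is revealed at the start of episode $n$ and may depend on the past arbitrarily. This covers **learning without resets**. Let $\mathcal G$ require the state and input constraints at every step, and require that $x_T$ lie in a home set $\mathcal X_0$. Each episode then starts where the previous one ended.

### 3.2 Objective

We compete with every safe way of learning.

**Definition 1 (Safely learnable value).** An *$(N,p)$-learner* for a task $\chi$ is a randomized adaptive procedure that plays at most $N$ training episodes and then one test episode. It uses policies from $\Pi$ and is reset to $x_0$ before each episode. For every $f$ in the model class $\mathcal F$ of Assumption 2, it must satisfy
$$\mathbb P_f(\text{failure in training})\le Np,\qquad \mathbb P_f(\text{failure in the test})\le p.$$
Its *value* is its expected test return under $f^\star$, with return zero if the test is not reached. We let $V^\star_\chi(N,p)$ be the supremum of these values, with $\sup\emptyset=0$.

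The supremum is taken after $f^\star$ and $\chi$ are fixed. The best learner may therefore have $f^\star$ built in, and only needs to *verify* it well enough to remain safe if the system is different.

### 3.3 Assumptions

**Assumption 1 (Gaussian noise).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$.

**Assumption 2 (RKHS model).** A measurable prior mean $\mu$, a continuous kernel $k$ and a bound $B$ are known, and
$$f^\star\in\mathcal F:=\{f:\|f_j-\mu_j\|_k\le B\text{ for all }j\in[d_x]\}.$$

**Assumption 3 (Safe initialization).** Each task comes with a known *seed* policy $\pi^0\in\Pi$ such that $J_c(\pi^0,f)\le p_0$ for all $f\in\mathcal F$.

Without resets, the seed is a controller that keeps the system at home.

Let $\mathcal Z_s\subseteq\mathcal Z$ contain the state-action pairs of all successful trajectories. The information gain $\gamma_n$ is the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over Gram matrices $K$ of $n$ points of $\mathcal Z_s$, with repetitions allowed.

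**Assumption 4 (Information gain).** $\gamma_n^2=o(n)$.

For bounded $\mathcal Z_s$, this holds for linear, squared exponential and sufficiently smooth Matérn kernels (Vakili et al., 2021).

Throughout, we fix $p\in(0,1/100]$, $\eta\in(0,1]$ and $\delta\in(0,1/2)$, and put
$$\bar p=(1+4\eta)p+p_0,\qquad \rho^2=\frac{\eta^2}{25\log(2/(\eta p))}.\tag{1}$$

## 4 Background

**Gaussian process dynamics models.** Let $\phi(z)=k(z,\cdot)$. Given the transitions of $i$ successful episodes, let $\hat\mu$ be the GP posterior mean. Let $V=\mathrm{Id}+\sigma^{-2}\sum\phi(z)\phi(z)^\top$, where the sum runs over the data. Define
$$\mathcal C=\{f\in\mathcal F:\|V^{1/2}(f_j-\hat\mu_j)\|_k\le\beta_i\ \ \forall j\},\qquad \beta_i=B+\sqrt{2\gamma_{iT}+2\log(d_x/\delta)}.\tag{2}$$

**Lemma 1 (Calibration; Abbasi-Yadkori, 2013).** Suppose the decision to store an episode is made before that episode starts. With probability at least $1-\delta$, every set (2) formed during the run contains $f^\star$.

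**Epistemic uncertainty.** For a nonempty $\mathcal C\subseteq\mathcal F$, define
$$u(z)=\sup_{f,g\in\mathcal C}\|f(z)-g(z)\|,\qquad S(\tau)=\frac1{\sigma^2}\sum_{t<T}u(z_t)^2,\qquad X(\tau)=\min\{1,S(\tau)\}.$$
The width $u$ is lower semicontinuous and hence measurable. We measure how informative a policy is by $J_u(\pi,f)=\mathbb E_{\pi,f}[X]$. The set $\mathcal C$ will be clear from context.

**Rare events.** A simulation lemma changes probabilities additively, so it needs model errors of order $p$. The next lemma tolerates errors of order $1/\sqrt{\log(1/p)}$. It is the Gaussian likelihood-ratio bound familiar from adaptive composition in differential privacy (e.g., Feldman and Zrnic, 2021).

**Lemma 2 (Change of measure).** Let $P$ and $Q$ be laws of a finite adaptive experiment that differ only in the means of its $\mathcal N(\cdot,\sigma^2I)$ transitions. Suppose the predictable mean differences $v_t$ satisfy $\sum_t\|v_t\|^2\le\sigma^2\rho^2$ on every path. Then every $[0,1]$-valued $Y$ satisfies
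$$\mathbb E_Q[Y]\le(1+\eta/2)\,\mathbb E_P[Y]+\eta p/2.$$

## 5 Algorithm

**Enforcing safety.** In episode $n$, FFRL forms the set $\mathcal C_n$ from (2) and picks any $\hat f_n\in\mathcal C_n$. The *exact variant* plans over $\Pi_n=\Pi(\mathcal C_n)$, where
$$\Pi(\mathcal C)=\{\pi\in\Pi:J_c(\pi,f)\le\bar p\ \text{ for all }f\in\mathcal C\}.$$
The *single-model variant* avoids the worst case over models. Its set $\Pi_n$ consists of the seed and all $\pi\in\Pi$ with
$$\mathbb P_{\pi,\hat f_n}\big(\tau\notin\mathcal G\ \text{ or }\ S(\tau)>\rho^2\big)\le(1+2\eta)p.\tag{3}$$

**Enforcing exploration as a constraint.** Given a threshold $\kappa\in(0,1]$, FFRL explores whenever some policy in $\Pi_n$ is predicted to be informative.

> **Algorithm 1 (FFRL).** For $n=1,2,\dots$:
>
> 1. Observe $\chi_n$ and form $\mathcal C_n$, $\hat f_n$ and $\Pi_n$. If $\mathcal C_n$ is empty, play the seed and go to the next episode.
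> 2. *Explore.* If some $\pi\in\Pi_n$ has $J_u(\pi,\hat f_n)\ge\kappa/3$, play any such policy and store its transitions.
> 3. *Act greedily.* Otherwise, play a policy that maximizes $J_r(\cdot,\hat f_n)$ over $\Pi_n$ to within $\sqrt\kappa$.

We write $\pi_n$ for the policy played. Let $\Gamma(n)=1+16d_x\beta_n^2\gamma_{nT}$, and let $\bar n$ be the smallest positive integer with
$$\bar n\,\kappa>18\big(\Gamma(\bar n)+\log(1/\delta)\big).\tag{4}$$
It exists by Assumption 4. Below, $\gamma=1+\gamma_{\bar nT}$.

## 6 Results

Assumptions 1–4 are in force. All proofs are in the appendix.

**Theorem 1 (Safety).** For either variant and every $K$, the probability of a failure in the first $K$ episodes is at most $\delta+K\bar p$.

Our main result compares FFRL with all safe learners.

**Theorem 2 (Optimality).** Fix $N\ge1$ and $\varepsilon\in(0,1]$. Run the exact variant with $\kappa=\min\{\varepsilon^2/100,\ \varepsilon\rho^2/(2N)\}$. With probability at least $1-2\delta$, all but at most $\bar n$ of the episodes played satisfy
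$$J_r(\pi_n,f^\star)\ge V^\star_{\chi_n}(N,p)-\varepsilon.$$
Here
$$\bar n=O\!\left(d_x\gamma\Big(B^2+\gamma+\log\frac{d_x}\delta\Big)\Big(\frac{N\log(1/(\eta p))}{\eta^2\varepsilon}+\frac1{\varepsilon^2}\Big)\right).$$

The theorem assumes no connectedness, stability or regularity of policies. The bound does not grow with the lifetime or the number of tasks, although each task has its own competitor. It depends on $T$ only through $\gamma$.

The proof identifies the only obstacle to safe learning: a set of models that cannot be told apart safely.

**Definition 2 (Stalemate).** A set $\mathcal C$ with $f^\star\in\mathcal C\subseteq\mathcal F$ is a *$\kappa$-stalemate* for $\chi$ if $J_u(\pi,f^\star)<\kappa$ for all $\pi\in\Pi(\mathcal C)$. The singleton $\{f^\star\}$ is always one. Define
$$V^\circ_\chi(\bar p,\kappa)=\inf_{\kappa\text{-stalemates }\mathcal C}\ \sup_{\pi\in\Pi(\mathcal C)}J_r(\pi,f^\star).$$

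**Theorem 3 (Characterization).** For every task, every $N\ge1$ and every $\kappa\in(0,1]$,
$$V^\star_\chi(N,p)-\frac{N\kappa}{\rho^2}\ \le\ V^\circ_\chi(\bar p,\kappa)\ \le\ V^\star_\chi(\bar n,\bar p+\delta)+5\sqrt\kappa+2\delta+\bar n\bar p.$$

For the left inequality, we simulate a given learner up to a random episode and play only that episode on the real system. Until the simulated history has accumulated uncertainty $\rho^2$, its law is almost the same under all models in $\mathcal C$, even on events of probability $p$. The resulting policy is therefore safe on all of $\mathcal C$. At a stalemate this policy is uninformative, so the learner rarely accumulates that much uncertainty. Its test episode can then be played without any real training.

We next give an explicit benchmark. Let $\mathcal A=\mathbb R^{d_a}$. A *Gaussian policy* plays $a_t=m_t+\xi_t$, where $m_t$ is any measurable function of the episode so far and the $\xi_t$ are independent $\mathcal N(0,\sigma^2I)$. Other variances reduce to this case by rescaling the actions.

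**Definition 3 (Tracking policies).** Fix $\Lambda\ge1$. A Gaussian policy in $\Pi$ is *tracking* if there are points $\bar z_0=(x_0,\bar a_0),\bar z_1,\dots,\bar z_{T-1}$ with
$$\mathbb P_{\pi,f^\star}\big(\tau\in\mathcal G\text{ and }\|z_t-\bar z_t\|\le\Lambda\sigma\text{ for all }t<T\big)\ge1-p.$$
We let $\Pi^{\star,c}_\chi$ be the set of policies joined to the seed by a path of tracking policies that is continuous in the sup norm of the $m_t$.

For example, suppose $J_c(\pi,f^\star)\le p/2$ and each $z_t$ is a $\Lambda_0$-Lipschitz function of the noises. By Gaussian concentration, $\pi$ is tracking with $\Lambda=\Lambda_0\big(\sqrt{d_x+d_a}+\sqrt{2\log(2T/p)}\big)$.

**Assumption 5 (Smoothness).** There are $H\ge0$ and $\nu\in(1,2]$ with the following property. For all $f,g\in\mathcal F$, unit vectors $e$ and points $\bar z$, some affine $\ell$ satisfies $|\langle e,(f-g)(z)\rangle-\ell(z)|\le H\|z-\bar z\|^\nu$ for all $z$.

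This holds for squared exponential kernels and for Matérn kernels of smoothness above one. It places no restriction on $\mu$.

**Theorem 4 (Polylogarithmic sample complexity).** Fix $\varepsilon\in(0,1]$. Suppose Assumption 5 holds and
$$128\,H\sigma^{\nu-1}\Lambda^{2+\nu}\sqrt T\le\rho.\tag{5}$$
Run either variant with $\kappa=\min\{\varepsilon^2/25,\ \rho^2/(2^{16}T\Lambda^4)\}$. With probability at least $1-2\delta$, all but at most $\bar n$ of the episodes played satisfy
$$J_r(\pi_n,f^\star)\ge\sup_{\pi\in\Pi^{\star,c}_{\chi_n}}J_r(\pi,f^\star)-\varepsilon.$$
Here
$$\bar n=O\!\left(d_x\gamma\Big(B^2+\gamma+\log\frac{d_x}\delta\Big)\Big(\frac{T\Lambda^4\log(1/(\eta p))}{\eta^2}+\frac1{\varepsilon^2}\Big)\right).$$

With $\Lambda$ as in the example and the kernels listed after Assumption 4, $\bar n$ is polylogarithmic in $1/p$. Thus $\bar n\bar p$ can be far below one, and learning ends without a failure with high probability. The constraints of the benchmark are not tightened, and no factor exponential in $T$ appears.

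Finally, we show that the overhead in Theorem 2 and a condition like (5) are both needed.

**Theorem 5 (Lower bounds).**

**(a)** For all $m\ge1$ and $N\ge64$, there is a problem with $d_x=T=1$, $p_0\le p$, $B^2=O(\log(1/p))$ and $\gamma_n\le\frac m2\log(1+n)$, and a finite family of models in $\mathcal F$, with two properties.

- For each $f^\star$ in the family, $V^\star_\chi(N,p)\ge1-(N+1)p$.
- Let $K\le m^2N/(8192\log(1/p))$, and let an algorithm fail within $K$ episodes with probability at most $1/24$ on each member. Then on some member, with probability at least $1/2$, it earns no return in these episodes.

**(b)** There is a problem with $T=2$, $\sigma=1$, $p_0=p$ and a rank-one kernel that satisfies Assumptions 1–5, with $\nu=2$ and $H=O(\log^{3/2}(1/p))$. For some $\Lambda=O(\sqrt{\log(1/p)})$, the set $\Pi^{\star,c}_\chi$ contains a policy of return at least $1-p$. Nevertheless, $V^\star_\chi(N,p')\le8(N+1)p'$ for all $N$ and $p'$.

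Part (a) shows that the product $\gamma^2N$ is optimal up to logarithms. In part (b), any learner that attains constant value has a constant failure probability on some model, however long it trains. So the connected-component guarantee of Vignola et al. (2026) has no unconditional failure-free analogue. For $\nu=2$, fixed $T$ and $\eta$, and polylogarithmic $\Lambda$, Theorems 4 and 5b place the worst-case transition from $\mathrm{polylog}(1/p)$ to $\Omega(1/p)$ episodes at $H\sigma\approx1$, up to logarithms.

## 7 Conclusion

Pessimistic planning with an exploration constraint learns whatever any safe procedure can learn about an RKHS system. It needs no resets, and its overhead is the best possible in terms of $\gamma$. Three limitations remain. The exact variant solves a robust chance-constrained problem, for which we give no efficient algorithm. The single-model variant is proved to satisfy only Theorems 1 and 4. The dependence on $\varepsilon$ and $d_x$ is not shown to be tight.

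## A Discussion

### A.1 Resets

FFRL learns how to return to $\mathcal X_0$, and never needs to reproduce an earlier state. Some form of returnability, as in Moldovan and Abbeel (2012), is unavoidable. If two models differ only by swapping the outcomes of two irreversible actions, a learner designed for the true model chooses correctly, and no single algorithm does so on both.

### A.2 Bounded Noise and Hard Constraints

With Gaussian noise, the state eventually leaves any bounded set. With bounded noise, an infinite safe life is possible.

**Assumption 1′.** The noise is i.i.d. with density $q$ and centered $\sigma$-sub-Gaussian coordinates. There are a constant $L$ and a jointly measurable family $q_b\ge0$, $b\ge0$, such that $\int q_b\ge1-Lb$ and $q_b(y)\le q(y-v)$ whenever $\|v\|\le b$.

Uniform noise on a ball of radius $\sigma$ satisfies this with $L=d_x/\sigma$.

**Theorem 6 (General noise).** Replace Assumption 1 by Assumption 1′, and allow $p=0$. Run the exact variant with
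$$\bar p=p+p_0,\qquad X=\min\Big\{1,L\sum_{t<T}u(z_t)\Big\},\qquad \kappa=\min\Big\{\frac{\varepsilon^2}{100},\frac{\varepsilon}{4N}\Big\}.$$
Then the safety and optimality guarantees of Theorems 1 and 2 hold, where $\bar n$ is now given by (4) with $\max\{1,L\sigma\sqrt T\}\sqrt{n\Gamma(n)}$ in place of $\Gamma(n)$.

If $p=p_0=0$, then FFRL never fails with probability at least $1-\delta$. It matches every almost surely safe learner with $N$ training episodes.

## B Technical Lemmas

**Proof of Lemma 1.** Let $M_j=\sum w_j\phi(z)$, summed over the stored transitions. We use the self-normalized bound for predictable features in a separable Hilbert space and conditionally $\sigma$-sub-Gaussian noise (Abbasi-Yadkori, 2013; Theorem 1 of Whitehouse et al., 2023). With regularizer $\sigma^2$, it states that with probability at least $1-\delta/d_x$, at all times,
$$\|V^{-1/2}M_j\|_k\le\sigma^2\sqrt{\log\det V+2\log(d_x/\delta)}.$$
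We have $\hat\mu_j-f^\star_j=V^{-1}\big(\sigma^{-2}M_j-(f^\star_j-\mu_j)\big)$, $V\succeq\mathrm{Id}$ and $\log\det V\le2\gamma_{iT}$. The triangle inequality and a union bound over $j$ finish the proof. ∎

**Proof of Lemma 2.** Let $v_t$ be the mean under $Q$ minus the mean under $P$, and let $w_t$ be the noise under $Q$. Then
$$\log\frac{dQ}{dP}=M+\frac1{2\sigma^2}\sum_t\|v_t\|^2,\qquad M=\frac1{\sigma^2}\sum_t\langle v_t,w_t\rangle.$$
The exponential martingale gives $\mathbb E_Q[e^{\lambda M}]\le e^{\lambda^2\rho^2/2}$ for all $\lambda$. Since $\rho^2/2\le\eta/30$,
$$Q\Big(\log\frac{dQ}{dP}>\frac\eta3\Big)\le Q(M>0.3\eta)\le e^{-0.045\eta^2/\rho^2}\le\frac{\eta p}2.$$
Outside this event, $dQ/dP\le e^{\eta/3}\le1+\eta/2$. ∎

**Lemma 3.** For all $f,g\in\mathcal C$ and all $\pi$,
$$J_u(\pi,g)\le3J_u(\pi,f),\qquad |J_r(\pi,f)-J_r(\pi,g)|\le2\sqrt{\max\{J_u(\pi,f),J_u(\pi,g)\}}.$$

*Proof.* Let $Q$ be the trajectory law in which step $t$ uses $g$ if $\sum_{s\le t}u(z_s)^2\le\sigma^2$, and uses $f$ otherwise. Couple $Q$ and $\mathbb P_{\pi,g}$ so that they agree up to and including the first $z_t$ at which this sum exceeds $\sigma^2$. If there is such a $t$, then $X=1$ on both trajectories. Hence
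$$\mathbb E_Q[X]=J_u(\pi,g),\qquad \mathrm{TV}(Q,\mathbb P_{\pi,g})\le J_u(\pi,g).$$
The chain rule gives $\mathrm{KL}(\mathbb P_{\pi,f}\|Q)\le J_u(\pi,f)/2$.

Let $a$ and $b$ be densities of $\mathbb P_{\pi,f}$ and $Q$. We have $b\le2a+2(\sqrt a-\sqrt b)^2$ and $\int(\sqrt a-\sqrt b)^2\le\mathrm{KL}(\mathbb P_{\pi,f}\|Q)$. Integrating against $X\in[0,1]$ proves the first claim. Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_{\pi,f},\mathbb P_{\pi,g})\le\tfrac12\sqrt{J_u(\pi,f)}+J_u(\pi,g),$$
which implies the second. ∎

## C Proof of Safety

**Proof of Theorem 1.** We first show that $\Pi_n\subseteq\Pi(\mathcal C_n)$ in the single-model variant as well. The seed lies in $\Pi(\mathcal C_n)$ by Assumption 3.

Let $\pi$ satisfy (3), let $D$ be the event in (3), and fix $f\in\mathcal C_n$. Let $Q$ use $f$ at step $t$ if $\sum_{s\le t}u(z_s)^2\le\sigma^2\rho^2$, and use $\hat f_n$ otherwise. The laws $Q$ and $\mathbb P_{\pi,f}$ agree on the complement of $D$, so they give $D$ the same probability. Lemma 2, applied to $Q$ and $\mathbb P_{\pi,\hat f_n}$, yields
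$$J_c(\pi,f)\le Q(D)\le(1+\eta/2)(1+2\eta)p+\eta p/2\le\bar p.$$

In either variant, episode $n$ therefore fails with conditional probability at most $\bar p$ whenever $f^\star\in\mathcal C_n$. Lemma 1 and a union bound complete the proof. ∎

## D Proof of Sample Complexity

**Lemma 4.** For either variant, the following hold with probability at least $1-2\delta$.

1. $f^\star\in\mathcal C_n$ in every episode played.
2. Fewer than $\bar n$ episodes are exploring.
3. In every greedy episode, all $\pi\in\Pi_n$ have $J_u(\pi,f^\star)<\kappa$, and $J_r(\pi_n,f^\star)\ge\sup_{\pi\in\Pi_n}J_r(\pi,f^\star)-5\sqrt\kappa$.

*Proof.* Claim 1 is Lemma 1.

For Claim 2, we use the episodic potential argument of Kakade et al. (2020). Number the exploring episodes $i=1,2,\dots$. Let $X_i$ be the realized value of $X$ in episode $i$, and let $V_i$ be the operator $V$ after it, with $V_0=\mathrm{Id}$. By (2), in episode $i$,
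$$u(z)^2\le4d_x\beta_{i-1}^2\|V_{i-1}^{-1/2}\phi(z)\|_k^2.$$
Put $y_i=\sigma^{-2}\sum_t\|V_{i-1}^{-1/2}\phi(z_t)\|_k^2$. Since $\det(\mathrm{Id}+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, we have $1+y_i\le\det V_i/\det V_{i-1}$. Using $4d_x\beta_n^2\ge1$, we get for $i\le n$
$$X_i\le4d_x\beta_n^2\min\{1,y_i\}\le8d_x\beta_n^2\log\frac{\det V_i}{\det V_{i-1}}.$$
If $n$ exploring episodes are played, the first $n-1$ are successful, so their data lie in $\mathcal Z_s$. Telescoping over them and using $X_n\le1$ gives $\sum_{i\le n}X_i\le\Gamma(n)$.

Let $\bar X_i$ be the conditional mean of $X_i$ given the past, the task and the policy. For $X\in[0,1]$,
$$\mathbb E[e^{-X}]\le1-(1-e^{-1})\mathbb E[X]\le e^{-\mathbb E[X]/2}.$$
So $\exp\sum_i(\bar X_i/2-X_i)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, whenever $n$ exploring episodes are played,
$$\sum_{i\le n}\bar X_i\le2\Gamma(n)+2\log(1/\delta).$$
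Under Claim 1, Lemma 3 and the exploration constraint give $\bar X_i\ge\kappa/9$. Taking $n=\bar n$ would contradict (4), which proves Claim 2.

In a greedy episode, all $\pi\in\Pi_n$ have $J_u(\pi,\hat f_n)<\kappa/3$. Lemma 3 gives $J_u(\pi,f^\star)<\kappa$ and $|J_r(\pi,\hat f_n)-J_r(\pi,f^\star)|\le2\sqrt\kappa$. Using this bound twice and adding the optimization error $\sqrt\kappa$ proves Claim 3. ∎

Minimality in (4) and monotonicity of $\Gamma$ give $\bar n\le1+18(\Gamma(\bar n)+\log(1/\delta))/\kappa$. This yields the orders stated in Theorems 2 and 4.

## E Proof of Optimality

**Proof of Theorem 3, left inequality.** Fix a $\kappa$-stalemate $\mathcal C$ and an $(N,p)$-learner of value $v$. Give the learner training slots $1,\dots,N$ and the test slot $N+1$. Let $e_i\in\{0,1\}$ indicate that slot $i$ is played, and let $\lambda_i$ be the policy chosen for it. Both are functions of the learner's internal randomness and the earlier slots.

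Let $X_i$ be the value of $X$ in slot $i$, computed for the fixed set $\mathcal C$, with $X_i=0$ if $e_i=0$. Define the decreasing events
$$A_i=\Big\{\sum_{j<i}X_j\le\rho^2\Big\},\qquad i=1,\dots,N+1.$$
Let $\pi^{(i)}\in\Pi$ be the following policy for a single episode. It privately simulates the first $i-1$ slots of the learner on $f^\star$. If $A_i$ holds and $e_i=1$, it plays $\lambda_i$. Otherwise it plays the seed. Let $\bar\pi$ be the uniform mixture of $\pi^{(1)},\dots,\pi^{(N)}$. We only need these policies to exist, so their dependence on $f^\star$ is harmless.

*Step 1: $\bar\pi$ and $\pi^{(N+1)}$ belong to $\Pi(\mathcal C)$.* Fix $f\in\mathcal C$ and put $Y_i=\mathbf 1_{A_i}e_iJ_c(\lambda_i,f)$. By construction,
$$J_c(\pi^{(i)},f)\le\mathbb E_{f^\star}[Y_i]+p_0.$$
Define a law $P$ for the learner's randomness and its first $i-1$ slots as follows. A transition uses $f$ if the sum of $u^2$ over all pairs visited so far, including the current one, is at most $\sigma^2\rho^2$. Otherwise it uses $f^\star$. Lemma 2 applies to this $P$, with $Q$ the law under $f^\star$.

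Because $\rho<1$, no $X_j$ with $j<i$ is truncated on $A_i$. Every transition under $P$ therefore uses $f$ on $A_i$, and
$$\mathbb E_P[Y_i]=\mathbb E_f[Y_i]\le\mathbb P_f(\text{slot }i\text{ is played and fails}).$$
Consequently,
$$J_c(\pi^{(i)},f)\le(1+\eta/2)\,\mathbb P_f(\text{slot }i\text{ is played and fails})+\eta p/2+p_0.$$
The events on the right are disjoint. By Definition 1, their probabilities sum to at most $Np$ over $i\le N$, and the probability for $i=N+1$ is at most $p$. So both policies fail under $f$ with probability at most $(1+\eta)p+p_0\le\bar p$.

*Step 2: the learner rarely gathers information.* If $A_{N+1}$ does not hold, let $j\le N$ be the last index for which $A_j$ holds. Then $\sum_{i\le N}\mathbf 1_{A_i}X_i=\sum_{i\le j}X_i>\rho^2$. Since $\mathcal C$ is a stalemate, Step 1 gives
$$\kappa>J_u(\bar\pi,f^\star)\ge\frac1N\sum_{i\le N}\mathbb E_{f^\star}[\mathbf 1_{A_i}X_i]\ge\frac{\rho^2}N\,\mathbb P_{f^\star}(A_{N+1}^c).$$

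*Step 3: the test needs no real training.* Under $f^\star$, the policy $\pi^{(N+1)}$ reproduces the learner's test on $A_{N+1}$. Returns lie in $[0,1]$, so
$$J_r(\pi^{(N+1)},f^\star)\ge v-\mathbb P_{f^\star}(A_{N+1}^c)\ge v-N\kappa/\rho^2.$$
This policy lies in $\Pi(\mathcal C)$. Taking the supremum over learners and the infimum over stalemates proves the claim. ∎

**Proof of Theorem 2.** On the event of Lemma 4, $\mathcal C_n$ is a $\kappa$-stalemate for $\chi_n$ in every greedy episode. Hence
$$J_r(\pi_n,f^\star)\ge V^\circ_{\chi_n}(\bar p,\kappa)-5\sqrt\kappa\ge V^\star_{\chi_n}(N,p)-N\kappa/\rho^2-5\sqrt\kappa.\tag{6}$$
Each error term is at most $\varepsilon/2$, and fewer than $\bar n$ episodes are not greedy. ∎

**Proof of Theorem 3, right inequality.** Run the exact variant on the fixed task $\chi$, and declare its first non-exploring episode to be the test. If $\bar n$ exploring episodes occur first, test the seed.

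The proof of Theorem 1 applies with any $f\in\mathcal F$ as the true model. Training fails with probability at most $\delta+\bar n\bar p$, and the test fails with probability at most $\delta+\bar p$. So this is an $(\bar n,\bar p+\delta)$-learner.

Under $f^\star$, with probability at least $1-2\delta-\bar n\bar p$, the event of Lemma 4 holds and a greedy test is reached. The first inequality of (6) then applies to the test policy. ∎

## F Proof of Theorem 4

We use one fact about Gaussians. Let $\ell$ be affine, $y\sim\mathcal N(m,\sigma^2I)$ and $\|y^\circ-m\|\le2\Lambda\sigma$. With $c=1/(4\Lambda)$,
$$\mathbb P\big(|\ell(y)|\ge c\,|\ell(y^\circ)|\big)\ge0.3.\tag{7}$$
Indeed, $c|\ell(y^\circ)|\le|\ell(m)|+\sigma\|\nabla\ell\|/2$. The variable $|\ell(y)|$ reaches this level with probability at least $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function.

**Lemma 5.** In the setting of Theorem 4, suppose $f^\star\in\mathcal C_n$. If a tracking policy $\pi$ has $J_u(\pi,f^\star)<\kappa$, then the left side of (3) is at most $(1+\eta)p$.

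*Proof.* Let $\mathcal B_t$ be the ball of radius $\Lambda\sigma$ around $\bar z_t=(\bar x_t,\bar a_t)$. For $t=0$, intersect it with $\{x=x_0\}$. Put $b=\sigma\rho/(2\sqrt T)$. We claim that
$$\|f(z)-f^\star(z)\|\le b\quad\text{for all }f\in\mathcal C_n,\ t<T,\ z\in\mathcal B_t.\tag{8}$$

Suppose not. Then some $h=\langle e,f-f^\star\rangle$ with $\|e\|=1$ has $h(z^\circ)>b$ at a point $z^\circ=(x^\circ,a^\circ)\in\mathcal B_t$. By Assumption 5 and (5), there is an affine $\ell$ with
$$|h-\ell|\le\zeta:=H(\Lambda\sigma)^\nu\le c^2b/4\quad\text{on }\mathcal B_t.$$

Work under $\mathbb P_{\pi,f^\star}$. If the conditional mean of $x_t$ is farther than $\Lambda\sigma$ from $\bar x_t$, then so is $x_t$, with conditional probability at least $1/2$. The mean is therefore that far with probability at most $2p$. The same holds for the conditional mean of $a_t$.

Apply (7) to $x\mapsto\ell(x,a^\circ)$. This gives $|\ell(x_t,a^\circ)|\ge c|\ell(z^\circ)|$ with probability at least $0.3(1-2p)$. For $t=0$ the inequality holds surely, since $x^\circ=x_0$.

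Next condition on the history through $x_t$ and apply (7) to $a\mapsto\ell(x_t,a)$. We obtain $|\ell(z_t)|\ge c^2|\ell(z^\circ)|$ and $z_t\in\mathcal B_t$ with probability at least
$$0.3\,\big(0.3(1-2p)-2p\big)-p\ge1/16.$$
On this event, $u(z_t)\ge|h(z_t)|\ge c^2(b-\zeta)-\zeta\ge c^2b/2$. Hence
$$J_u(\pi,f^\star)\ge\frac{c^4b^2}{64\sigma^2}=\frac{\rho^2}{2^{16}T\Lambda^4}\ge\kappa.$$
This contradiction proves (8).

Let $D$ be the event that the episode fails or some $z_t\notin\mathcal B_t$. Outside $D$, (8) gives $S\le4Tb^2/\sigma^2=\rho^2$. So $D$ contains the event in (3).

Let $Q$ use $\hat f_n$ at step $t$ if $z_t\in\mathcal B_t$, and use $f^\star$ otherwise. Then $Q$ agrees with $\mathbb P_{\pi,\hat f_n}$ outside $D$. By (8), Lemma 2 applies to $Q$ and $\mathbb P_{\pi,f^\star}$, which gives
$$\mathbb P_{\pi,\hat f_n}(D)=Q(D)\le(1+\eta/2)p+\eta p/2=(1+\eta)p.\qquad∎$$

**Proof of Theorem 4.** Consider a greedy episode on the event of Lemma 4. Let $(\pi^\theta)_{\theta\in[0,1]}$ be a path of tracking policies that starts at the seed. Let $g(\theta)$ be the left side of (3) for $\pi^\theta$.

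If the means of two Gaussian policies differ by at most $s$, their trajectory laws have KL divergence at most $Ts^2/(2\sigma^2)$. So $g$ is continuous.

Whenever $\pi^\theta\in\Pi_n$, Lemmas 4 and 5 give $g(\theta)\le(1+\eta)p$. This applies to the seed. By Appendix C, it also applies in both variants whenever $g(\theta)\le(1+2\eta)p$. Thus $g$ starts at or below $(1+\eta)p$ and takes no value in $((1+\eta)p,(1+2\eta)p]$.

By continuity, $g(1)\le(1+\eta)p$, so $\pi^1\in\Pi_n$. Therefore $\Pi^{\star,c}_{\chi_n}\subseteq\Pi_n$, and Lemma 4 with $5\sqrt\kappa\le\varepsilon$ finishes the proof. ∎

## G Proof of the Lower Bounds

**Proof of Theorem 5(a).** Take $\sigma=1$ and define $h$ by $p=2\Phi(-h/2)$. Then $h\ge2$ and $h^2\le8\log(1/p)$. Put $\alpha=2/\sqrt N\le1/4$ and $U=\{\pm m^{-1/2}\}^m$. The dynamics do not depend on the state, and the actions are as follows.

| Action | Feature | Prior mean |
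|---|---|---|
| idle (the seed) | $0$ | $0$ |
| probe $y\in U$ | $\alpha y$ | $0$ |
| door $y\in U$ | $y$ | $-2h$ |

Use the linear kernel on these features and $B=2h$. Models then correspond to vectors $\theta\in\mathbb R^m$ with $\|\theta\|\le2h$. An episode succeeds if $|x_1|\le h$. The return is one for a successful door and zero otherwise. The seed has $p_0=2\Phi(-h)\le p/2$. The family consists of $\theta=2hv$ for $v\in U$.

*A learner for $v$.* Probe $v$ for $N$ episodes. Under every model, each probe has mean at most $h/2$ in absolute value, so it fails with probability at most $p$. Let $\hat\theta$ be the average of the $N$ outcomes divided by $\alpha$, where we imagine all outcomes drawn even after a failure. Then $\hat\theta\sim\mathcal N(\langle\theta,v\rangle,1/4)$.

In the test, open door $v$ if $\hat\theta\ge7h/4$, and idle otherwise. If $\langle\theta,v\rangle\ge3h/2$, either action fails with probability at most $p$. If not, the door is opened with probability at most $p/2$, so the test again fails with probability at most $p$. This is an $(N,p)$-learner. Under $\theta=2hv$, its value is at least $1-Np-p/2-p_0\ge1-(N+1)p$.

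*An arbitrary algorithm.* We use the hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). Draw $v$ uniformly from $U$. Let $\hat y$ be the first door opened within $K$ episodes, and let $\hat y=0$ if there is none.

A door with $\langle v,\hat y\rangle\le1/2$ fails with probability at least $1/2$. So the first door is of this kind with probability at most $1/12$, and
$$\mathbb E\langle v,\hat y\rangle\ge\tfrac12\mathbb P(\hat y\ne0)-\tfrac18.$$

Flipping coordinate $i$ of $v$ changes the mean of each probe by $4h\alpha/m$. By Pinsker's inequality, the two laws of the history up to the choice of the first door are within total variation $\Delta=2h\alpha\sqrt K/m$. Hence $\mathbb E[v_i\hat y_i]\le\Delta/m$ for each $i$, and $\mathbb E\langle v,\hat y\rangle\le\Delta$.

The bound on $K$ gives $\Delta\le1/8$. Therefore $\mathbb P(\hat y\ne0)\le1/2$ on average over $v$, and so for some $v$. ∎

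**Proof of Theorem 5(b).** Define $h$ by $p=8\Phi(-h/2)$, so that $6\le h=O(\sqrt{\log(1/p)})$. States and actions are scalar. Let $\psi(x)=3s^2-2s^3$, where $s$ is $hx$ clipped to $[0,1]$. Take
$$\mu(x,a)=a,\qquad k(z,z')=\psi(x)\psi(x'),\qquad B=3h,\qquad f^\star=\mu.$$
The derivative $\psi'$ is $6h^2$-Lipschitz, so Assumption 5 holds with $\nu=2$ and $H=18h^3$.

Let $x_0\in[-2h,0]$. An episode succeeds if $|a_0|,|a_1|,|x_1|\le2h$ and $x_2\in[-2h,0]$. The return is one if the episode succeeds and $x_1>0$, and zero otherwise.

Consider the Gaussian policies with constant means $(m_0,m_1)=(\theta,-h)$ for $\theta\in[-h,h]$. With probability at least $1-p$, all four noise variables have absolute value below $h/2$. On this event:

- under $f^\star$, each policy succeeds and stays within $2h$ of the points $(x_0,\theta)$ and $(\theta,-h)$;
- the policy $\theta=-h$ has $x_1\le0$, so it succeeds under every model;
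- the policy $\theta=h$ has return one under $f^\star$.

Take $\theta=-h$ as the seed and $\Lambda=2h$. Then $\Pi^{\star,c}_\chi$ contains a policy of return at least $1-p$.

Now fix any $(N,p')$-learner and let $f'=\mu+3h\psi$. Let $E_i$ be the event that episode $i$ is the first with $x_1>0$, and that $|a_0|\le2h$ in it. A positive test return requires one of these disjoint events. Until such an $x_1$ is observed, every transition starts where $\psi=0$. So $E_i$ has the same probability under $f^\star$ and $f'$.

For $a_0\ge-2h$, log-concavity of $\Phi$ and the hazard bound $\Phi'(y)/\Phi(-y)\le y+1/y$ for $y>0$ give
$$\mathbb P(x_1\ge1/h\mid x_1>0,\,a_0)\ge\frac{\Phi(-2h-1/h)}{\Phi(-2h)}\ge e^{-2.05}.$$
Under $f'$, if $x_1\ge1/h$, then either $|a_1|>2h$ or $x_2\ge h+w_1$. So given $E_i$, episode $i$ fails with probability at least $e^{-2.05}\Phi(6)>1/8$. The learner's value is thus at most
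$$\sum_i\mathbb P_{f'}(E_i)\le8\,\mathbb P_{f'}(\text{failure})\le8(N+1)p'.\qquad∎$$

## H Proof of Theorem 6

Lemma 1 uses only sub-Gaussianity, so Theorem 1 for the exact variant is unchanged. We replace the remaining Gaussian arguments by a coupling.

Run the system under $f\in\mathcal C$. *Mark* a transition from $z$ with noise $y$ with probability $1-q_{u(z)}(y)/q(y)$. Marks do not affect the trajectory. For every $g\in\mathcal C$, the sub-density of an unmarked transition satisfies
$$q_{u(z)}(x'-f(z))\le q(x'-g(z)).$$
Hence the law under $f$ of unmarked histories is dominated by the law under $g$.

Given the past, step $t$ is marked with probability at most $Lu(z_t)$. Let $U_t=L\sum_{s\le t}u(z_s)$. Then
$$\mathbb P_{\pi,f}(\text{some mark})\le\mathbb P_{\pi,f}(U_{T-1}>1)+\mathbb E_{\pi,f}\Big[\sum_t\mathbf 1\{U_t\le1\}Lu(z_t)\Big]\le2J_u(\pi,f).\tag{9}$$
Therefore $\mathrm{TV}(\mathbb P_{\pi,f},\mathbb P_{\pi,g})\le2J_u(\pi,f)$, which implies both claims of Lemma 3.

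By Cauchy–Schwarz, the new $X$ is at most $\max\{1,L\sigma\sqrt T\}\sqrt{\min\{1,S\}}$. The potential bound of Appendix D and a second use of Cauchy–Schwarz give
$$\sum_{i\le n}X_i\le\max\{1,L\sigma\sqrt T\}\sqrt{n\Gamma(n)}=o(n).$$
So Lemma 4 holds with the stated $\bar n$.

Finally, in Appendix E, let $A_i$ be the event that the first $i-1$ simulated slots carry no mark. Domination gives $\mathbb E_{f^\star}[Y_i]\le\mathbb P_f(\text{slot }i\text{ is played and fails})$, so Step 1 holds with $\bar p=p+p_0$. Applying (9) in each slot, Step 2 becomes
$$\mathbb P_{f^\star}(A_{N+1}^c)\le2\sum_{i\le N}\mathbb E_{f^\star}[\mathbf 1_{A_i}X_i]<2N\kappa\le\varepsilon/2.$$
Step 3 and the proof of Theorem 2 then apply with $2N\kappa$ in place of $N\kappa/\rho^2$. ∎
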